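# Nearly Tight Query Lower Bounds for Deterministic Submodular Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone submodular function on $n$ elements can be maximized under a cardinality constraint, almost to the optimal ratio, with $O(n)$ value queries, even deterministically. In submodular cover one seeks a smallest set on which an integer-valued function reaches a target $L$. For this problem, threshold algorithms spend about $\log L$ queries per element. We show that deterministic algorithms cannot do much better, however many adaptive rounds they use.

Our main result is that, for large $L$ and $\ln L\le\alpha\le\min\{n,L\}^{1/12}$, every deterministic $\alpha$-approximation algorithm makes $\Omega(n\log^2L/(\alpha\log^3\alpha))$ queries. For $\alpha\ge2(1+\ln L)$ this is tight up to the factor $\log^3\alpha$. In particular, when $L=n^{\Theta(1)}$, the best deterministic ratio attainable with $O(n)$ queries is $(\log n)^{2-o(1)}$. For a suitable target with $\log L=\Theta(n/\log n)$, we prove that ratio $8(1+\ln L)$ requires $\Omega(n^2/\log^3n)$ queries deterministically, while a randomized algorithm attains it in expectation with $O(n\log^2n)$ expected queries.

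## 1 Introduction

Algorithms for submodular optimization usually see their objective only through an evaluation oracle. One evaluation may involve training a model or reading a whole data set, so the number of queries is often the dominant cost. Fahrbach, Mirrokni and Zadimoghaddam [FMZ19] asked how many queries per element a near-optimal, low-adaptivity algorithm needs. For monotone maximization under a cardinality constraint, they showed that a constant number is enough. For fixed $\varepsilon$, their randomized algorithm has expected ratio $1-1/e-\varepsilon$, runs in $O(\log n)$ rounds, and makes $O(n)$ expected queries. If the rounds are not restricted, $O(n)$ queries suffice even without randomness [Kuh21, LFKK22].

The same paper applies its thresholding routine to *submodular cover*, the problem of finding a smallest set $S$ with $f(S)\ge L$. The resulting algorithm has ratio $O(\log L)$, but it does not inherit the linear query bound. It passes through $O(\log L)$ thresholds and scans the ground set for each of them. Deterministic threshold greedy [BV14] does the same.

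It is natural to hope that these scans can be compressed, as they were for maximization, to give a deterministic algorithm with $O(n)$ queries. We prove that they cannot. Up to lower-order factors, we also determine the ratio that a deterministic algorithm must accept when it makes fewer queries.

### 1.1 Results and Techniques

Our main result (Theorem 5.1) applies when $L$ is large and $\ln L\le\alpha\le\min\{n,L\}^{1/12}$. It states that every deterministic $\alpha$-approximation algorithm for submodular cover makes
$$
\Omega\!\left(\frac{n\log^2L}{\alpha\,\log^2\alpha\,\log\log L}\right)
$$
queries. Threshold greedy, run on blocks of elements, makes $O(n\log^2L/\alpha)$ queries once $\alpha\ge2(1+\ln L)$ (Theorem 6.1). For $L=n^{\Theta(1)}$, the consequences for deterministic algorithms are as follows.

1. Ratio $O(\log n)$ requires $\Omega(n\log n/(\log\log n)^3)$ queries, and $O(n\log n)$ suffice.
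2. With $O(n)$ queries, the best ratio lies between $\Omega(\log^2n/(\log\log n)^3)$ and $O(\log^2n)$.
3. Ratio $O(\log n)$ requires $n(\log n)^{3/4-o(1)}$ queries even if a cover of size at most $12$ is promised.

A second bound (Theorem 4.2) handles much larger targets. For a suitable $L$ with $\log L=\Theta(n/\log n)$, it shows that ratio $8(1+\ln L)$ requires $\Omega(n^2/\log^3n)$ queries deterministically. This nearly matches the $O(n^2)$ queries of plain greedy.

These lower bounds do not apply to randomized algorithms such as those of [FMZ19], and they cannot be extended to them. Theorem 6.2 gives a short randomized algorithm with expected ratio $8(1+\ln L)$ and $O(n\log^2(2\,\mathrm{OPT}))$ expected queries. Randomness therefore saves a factor of $n/\mathrm{polylog}(n)$ when the target is large.

The proof has three parts. First, in Section 3, we take any family of queries and build a *decoy layer*. This is a function under which the queried sets make slow progress, while an element outside a certain random set makes fast progress. An optimal cover can be planted among the fast elements.

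Second, in Section 4, an adversary cuts the query sequence into phases and builds one layer per phase, with geometrically decreasing weights. A new layer changes the values of earlier queries. The change is so small that we can overwrite these values, one set at a time, without losing submodularity. Each phase costs the algorithm close to $n\log L/\alpha$ queries, and the range $\{0,\dots,L\}$ has room for close to $\log L$ layers.

Third, a single planted cover must work for all layers. A direct union bound needs a cover of size $\log n$, which cancels the whole gain when $L$ is polynomial in $n$. In Section 5 we reduce its size to $O(\log\log L)$ by extracting a dense core from each phase and applying a correlation inequality.

### 1.2 Related Work

Wolsey [Wol82] proved that greedy has ratio at most $1+\ln L$ for submodular cover. Ran, Zhang and Tang [RZT22] improved the ratio of the parallel algorithm in [FMZ19] and allowed costs. Chen and Crawford [CC23] gave query-efficient algorithms that reach a $1-\eta$ fraction of the target. Corollary 5.2 gives a deterministic lower bound for that setting as well.

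We know of no earlier superlinear query lower bound for submodular cover at or above the greedy ratio. The classical hardness results [NW78, Fei98] concern ratios better than that of greedy. The lower bounds for constant-factor maximization in [Kuh21, LFKK22, PR25] are at most linear. Pass lower bounds for streaming set cover [CW16] restrict memory and do not bound queries. Superlinear deterministic lower bounds are known for other problems, including submodular minimization [CGJS22] and knapsack-constrained maximization [FGA26].

Several of our ingredients come from earlier work. Planting a set that is invisible to queries with small intersection goes back to Nemhauser and Wolsey [NW78]. Layers at rapidly decreasing scales appear in [CGJS22]. Extending a transcript of answers around a hidden set is also the approach of [FGA26]. The stability of strictly submodular functions under small perturbations is folklore, and the use of Harris's inequality in Lemma 5.4 is familiar from proofs of Janson's inequality. Our randomized algorithm samples in the spirit of stochastic greedy [MBKVK15] and, like Clarkson's algorithm [Cla95], measures progress by the number of optimal elements collected.

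## 2 Preliminaries

Let $N$ be a ground set of size $n$ and let $L\ge2$ be an integer. An *instance* is a monotone submodular function $f:2^N\to\{0,1,\dots,L\}$ with $f(\emptyset)=0$ and $f(N)=L$. We write $\Delta(X,S)=f(S\cup X)-f(S)$ and $S+x=S\cup\{x\}$. A *cover* is a set $S$ with $f(S)=L$, and $\mathrm{OPT}$ is the minimum size of a cover.

Algorithms know $N$ and $L$ and may query $f$ on any set. We count only queries, so a deterministic algorithm is a decision tree. We may assume that it is defined for every sequence of answers. An *$(\alpha,k)$-algorithm* is a deterministic algorithm that outputs a cover of size at most $\alpha k$ on every instance with $\mathrm{OPT}\le k$. A deterministic $\alpha$-approximation algorithm is an $(\alpha,k)$-algorithm for every $k$.

It is easier to construct $L-f$ than $f$. For $g:2^N\to\mathbb R_{\ge0}$ and $x\notin S$, let $\partial_xg(S)=g(S)-g(S+x)$. We call $g$ *residual* if every $\partial_xg$ is nonnegative and nonincreasing on subsets of $N\setminus\{x\}$. Equivalently, $-g$ is monotone and submodular. The next lemma is proved in Appendix A.

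**Lemma 2.1.** *The following functions are residual.*

1. *The function $S\mapsto\varphi(|S\cap A|)$, where $A\subseteq N$ and $\varphi:\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$ is nonincreasing and convex.*
2. *Products and nonnegative linear combinations of residual functions.*
3. *The function $\max\{g-B,0\}$, where $g$ is residual and $B\ge0$.*
4. *Any function $\hat g$ with $|\hat g-g|\le(p^2/4)\,g$ pointwise, where $0<p<1$, $g(S)=(1-p)^{|S|}\Gamma(S)$, and $\Gamma$ is residual.*

We use two probabilistic facts. First, if $O$ is a uniformly random subset of $N$ of size $3t$, then for every $A\subseteq N$,
$$
\Pr(|O\cap A|\ge t)\le\binom{3t}{t}\left(\frac{|A|}{n}\right)^t\le\left(\frac{8|A|}{n}\right)^t. \tag{1}
$$
Second, call a family of sets *decreasing* if it is closed under subsets, and *increasing* if it is closed under supersets. Harris's inequality [Har60] states that if $R$ contains each element independently, $\mathcal F$ is decreasing and $\mathcal I$ is increasing, then $\Pr(R\in\mathcal F\cap\mathcal I)\le\Pr(R\in\mathcal F)\Pr(R\in\mathcal I)$.

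## 3 Decoy-Layer Construction

We first describe the idea. Fix $0<p<1$ and put $\lambda=1-p$. Throughout, $R$ is a random subset of $N$ that contains each element independently with probability $p$. Think of $R$ as the set of elements that cover a random point. A set $S$ misses the point with probability $\lambda^{|S|}$, which decays slowly when $p$ is small.

Now suppose that a family $\mathcal Q$ of queries has been answered according to this function. To preserve the answers, we need only protect the queries that miss $R$. Every element outside their union can be given an extra chance of $1/2$ to cover the point.

**Definition 3.1.** Let $\mathcal Q$ be a family of subsets of $N$ and let $u\in[0,n]$ be a *cap*. Set
$$
U(R)=\bigcup\{Q\in\mathcal Q:Q\cap R=\emptyset\},\qquad
T(R)=\begin{cases}U(R)&\text{if }|U(R)|\le u,\\ \emptyset&\text{otherwise.}\end{cases}
$$
The *decoy layer* of $\mathcal Q$ is
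$$
h(S)=\mathbb E_R\Big[\mathbf 1[S\cap R=\emptyset]\;2^{-|S\setminus T(R)|}\Big].
$$
For an integer $t\ge1$ and a set $O$ of size $3t$, the *planted layer* is
$$
h^O(S)=\mathbb E_R\Big[\mathbf 1[S\cap R=\emptyset]\;2^{-|S\setminus T(R)|}\;\mathbf 1\big[|O\setminus T(R)|\ge t\big]\;\mathbf 1\big[|(S\cap O)\setminus T(R)|<t\big]\Big].
$$

**Lemma 3.2.** *These functions have the following properties.*

1. *For every $S$, we have $h(S)>0$ and $0\le h^O(S)\le h(S)\le\lambda^{|S|}$.*
2. *The function $h^O$ is residual, and $h^O(O)=0$.*
3. *For $Q\in\mathcal Q$, we have $h(Q)\ge(1-2^{|\mathcal Q|}\lambda^{u-|Q|})\lambda^{|Q|}$. If $u=n$, then $h(Q)=\lambda^{|Q|}$.*

### 3.1 Analysis of the Decoy-Layer Construction

*Proof of Lemma 3.2.* Property 1 is immediate from the definitions.

For Property 2, fix $R$ and write $T=T(R)$. If $|O\setminus T|<t$, the expression inside the expectation is identically zero. Otherwise it equals
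$$
\mathbf 1[S\cap R=\emptyset]\cdot2^{-|S\setminus(T\cup O)|}\cdot\varphi(|S\cap(O\setminus T)|),\qquad\text{where }\varphi(z)=2^{-z}\mathbf 1[z<t].
$$
The drop $\varphi(z)-\varphi(z+1)$ equals $2^{-z-1}$ for $z<t-1$, equals $2^{-(t-1)}$ for $z=t-1$, and is zero afterwards. These drops are nonnegative and nonincreasing. All three factors are therefore residual by Lemma 2.1(1), and $h^O$ is residual by Lemma 2.1(2). At $S=O$, the last two indicators in the definition of $h^O$ exclude each other, so $h^O(O)=0$.

For Property 3, condition on $Q\cap R=\emptyset$, an event of probability $\lambda^{|Q|}$. Then $Q\subseteq U(R)$, so $2^{-|Q\setminus T(R)|}=1$ unless $|U(R)|>u$. This exception is impossible when $u=n$. In general it requires $R$ to miss the union $V$ of some subfamily of $\mathcal Q$ with $|V|>u$. There are at most $2^{|\mathcal Q|}$ such unions. Each is missed with conditional probability $\lambda^{|V\setminus Q|}\le\lambda^{u-|Q|}$. ∎

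## 4 Layered-Adversary Strategy

We now stack decoy layers. Given $L$, a ratio $\alpha\ge\ln L$, and an integer $t$ with $1\le t\le n/3$, define
$$
\begin{gathered}
\ell=\ln L,\qquad k=3t,\qquad M=16\alpha k,\qquad p=\ell/M,\qquad\lambda=1-p,\\
\delta=p^2/16,\qquad B=\lceil1/\delta\rceil,\qquad r=\left\lfloor\frac{\ell}{4\ln(1/\delta)}\right\rfloor,\qquad w_j=L\delta^j.
\end{gathered}\tag{2}
$$
Note that $p\le1/48$ and $\sum_{j\ge1}w_j\le L$. The adversary works in $r$ phases, and layer $j$ has weight $w_j$. During a phase it evaluates the completed layers exactly, uses $\lambda^{|Q|}$ for the current layer, and ignores future layers.

---

**Algorithm 1** Layered-Adversary

**Input:** the parameters (2), a phase length $q\ge1$, a cap $u$

1. Set $i\leftarrow1$ and $\mathcal Q_1,\dots,\mathcal Q_r\leftarrow\emptyset$.
2. **For** each query $Q$, up to $rq$ queries in total:
   - If $Q=\emptyset$, answer $0$. If $|Q|>M$, answer $L$. If $Q$ was asked before, repeat the answer.
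   - Otherwise, *record* $Q$ by adding it to $\mathcal Q_i$, set
   $$a(Q)=\lambda^{|Q|}\Big(\sum_{j<i}w_jh_j(Q)+w_i\lambda^{|Q|}\Big),$$
   and answer $L-\max\{\lfloor a(Q)\rfloor-B,\,0\}$.
   - If $|\mathcal Q_i|=q$, let $h_i$ be the decoy layer of $\mathcal Q_i$ with cap $u$, and set $i\leftarrow i+1$.
3. For each remaining $j\le r$, let $h_j$ be the decoy layer of $\mathcal Q_j$ with cap $u$.

---

After a run, call a set $O$ of size $k$ *hidden* if
$$
h_j^O(Q)\ge(1-\delta)\,h_j(Q)\qquad\text{for all }j\le r\text{ and all recorded }Q.
$$
The answers do not refer to $O$, so we are free to choose it once the run is over.

**Lemma 4.1.** *Suppose that $r\ge1$ and that every run of Layered-Adversary satisfies two conditions:*

1. *$h_j(Q)\ge(1-\delta)\lambda^{|Q|}$ for all $j\le r$ and $Q\in\mathcal Q_j$.*
2. *A hidden set exists.*

*Then every $(\alpha,k)$-algorithm makes at least $rq$ queries on some instance with $\mathrm{OPT}\le k$.*

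Taking $k=\Theta(\log n)$ gives our first lower bound, which is useful for large targets.

**Theorem 4.2.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$. If $L\ge n^8$ and $\ln L\le\alpha\le cn/\ln n$, then every deterministic $\alpha$-approximation algorithm for submodular cover makes*
$$
\Omega\!\left(\frac{n\log^2L}{\alpha\log^2n}\right)
$$
*queries on some instance.*

### 4.1 Analysis of the Layered-Adversary Strategy

*Proof of Lemma 4.1.* Suppose that some $(\alpha,k)$-algorithm makes at most $rq-1$ queries on every instance with $\mathrm{OPT}\le k$. Run it against the adversary, and cut it off if it tries to exceed this number. If it produces an output, submit that set as one more query. Let $O$ be hidden for this run. We build an instance that agrees with all answers and has $O$ as a cover.

We begin with the real-valued function
$$
g(S)=\lambda^{|S|}\sum_{j=1}^rw_jh_j^O(S).
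$$
By Lemma 3.2, it has the form required in Lemma 2.1(4). It also satisfies $g(O)=0$ and $g(S)\le L\lambda^{2|S|}$.

Let $Q$ be recorded in phase $i$. Keeping only the terms with $j\le i$ and using the two conditions gives $g(Q)\ge(1-\delta)^2a(Q)$. In the other direction, Lemma 3.2(1) and the inequality $a(Q)\ge w_i\lambda^{2|Q|}$ give
$$
g(Q)\le a(Q)+\lambda^{2|Q|}\sum_{j>i}w_j\le a(Q)+\frac{\delta}{1-\delta}\,a(Q)=\frac{a(Q)}{1-\delta}.
$$

Next we overwrite and round. Let $\tilde g(S)=a(S)$ if $S$ is recorded, and $\tilde g(S)=g(S)$ otherwise. Let $\hat g(S)=\lfloor\tilde g(S)\rfloor$ if $\tilde g(S)\ge B$, and $\hat g(S)=\tilde g(S)$ otherwise. Since $B\ge1/\delta$, we have $(1-\delta)\tilde g\le\hat g\le\tilde g$. Hence
$$
(1-\delta)^2g\le\hat g\le(1-\delta)^{-2}g
$$
pointwise, and so $|\hat g-g|\le4\delta g=(p^2/4)g$. By Lemma 2.1(4), $\hat g$ is residual. By Lemma 2.1(3), so is
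$$
G=\max\{\hat g-B,0\}=\max\{\lfloor\tilde g\rfloor-B,0\}.
$$
This function takes values in $\{0,\dots,L\}$, and $G(O)=0$.

Define $f(\emptyset)=0$ and $f(S)=L-G(S)$ for $S\ne\emptyset$. Raising $G(\emptyset)$ to $L$ only increases the drops $\partial_xG(\emptyset)$, so $f$ is monotone and submodular. Since $f(O)=L$, it is an instance with $\mathrm{OPT}\le k$.

By construction, $f$ agrees with the answers on the empty set and on all recorded sets. If $|S|>M$, then $\tilde g(S)=g(S)\le Le^{-2pM}=1/L$, so $f(S)=L$. Thus $f$ agrees with every answer. The algorithm behaves on $f$ exactly as it did in the run. It was therefore not cut off, and its output $S$ is a cover with $1\le|S|\le\alpha k$.

This set $S$ was recorded. We have $w_r\ge L^{3/4}$ by the choice of $r$, and $\lambda^{2\alpha k}\ge e^{-4p\alpha k}=L^{-1/4}$. The assumption $r\ge1$ gives $1/\delta\le L^{1/4}$. It follows that
$$
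a(S)\ge w_r\lambda^{2\alpha k}\ge\sqrt L\ge\delta^{-2}\ge B+1.
$$
Hence $f(S)<L$, a contradiction. ∎

*Proof of Theorem 4.2.* Take $t=\lceil6\log_2n\rceil$, $u=n/16$ and $q=\lfloor pn/64\rfloor$. If $c$ is small enough, then $M\le n/32$. This gives $pn\ge32\ell$ and $1/\delta\le16M^2\le n^2$. Since $\ell\ge8\ln n$, both $r$ and $q$ are at least $1$, and
$$
\frac{\ell}{16\ln n}\le r\le n,\qquad\frac{pn}{128}\le q\le n.
$$

Condition 1 of Lemma 4.1 follows from Lemma 3.2(3), because
$$
2^q\lambda^{u-M}\le e^{pn/64-pn/32}\le L^{-1/2}\le\delta.
$$

For Condition 2, fix a run and choose $O$ uniformly among the sets of size $k$. Fix a layer $j$, a recorded set $Q$, and an outcome of $R$. Both $T(R)$ and $Q$ have size at most $n/16$. By (1), with probability at least $1-2^{1-t}$, each of them contains fewer than $t$ elements of $O$. In that case both extra indicators in the definition of $h_j^O(Q)$ equal $1$. Averaging over $R$ gives
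$$
\mathbb E_O\big[h_j(Q)-h_j^O(Q)\big]\le2n^{-6}h_j(Q).
$$
The difference is nonnegative. By Markov's inequality, it exceeds $\delta h_j(Q)$ with probability at most $2n^{-4}$. There are at most $r^2q\le n^3$ pairs $(j,Q)$, so a hidden set exists.

Lemma 4.1 now gives the lower bound $rq=\Omega(\ell pn/\log n)$, and $p=\Theta(\ell/(\alpha\log n))$. ∎

## 5 Reaching Polynomial Targets via Dense Cores

When $L$ is polynomial in $n$, the factor $\log^2n$ in Theorem 4.2 cancels the gain from the layers. In this section we replace it by a factor that depends only on $\alpha$ and $\log\log L$.

**Theorem 5.1.** *Let $L$ be sufficiently large, let $\ln L\le\alpha\le\min\{n,L\}^{1/12}$, and let $t$ be an integer with $4\le t\le\lceil\ln\ln L\rceil$. Every $(\alpha,3t)$-algorithm makes*
$$
\Omega\!\left(\frac{n(\log L)^{2-1/t}}{t\,\alpha\log^2\alpha}\right)
$$
*queries on some instance with $\mathrm{OPT}\le3t$. The implied constant is absolute. In particular, taking $t=\lceil\ln\ln L\rceil$, every deterministic $\alpha$-approximation algorithm for submodular cover makes*
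$$
\Omega\!\left(\frac{n\log^2L}{\alpha\log^2\alpha\,\log\log L}\right)
$$
*queries on some instance.*

The theorem also limits algorithms that stop short of the target, including bicriteria algorithms for maximization.

**Corollary 5.2.** *Fix $C\ge1$. The constants implied below may depend on $C$.*

1. *If $L$ is sufficiently large and $\ln L\le n^{1/24}$, then every deterministic algorithm for submodular cover that makes at most $Cn$ queries has ratio $\Omega(\log^2L/(\log\log L)^3)$.*
2. *Let $\eta>0$ be sufficiently small and let $n\ge(C\ln(1/\eta))^{12}$. Suppose that a deterministic algorithm, given a monotone submodular $f$ and an integer $k$, returns at most $Ck\ln(1/\eta)$ elements of value at least $(1-\eta)\max_{|S|\le k}f(S)$. Then it makes $\Omega(n\log(1/\eta)/(\log\log(1/\eta))^3)$ queries in the worst case. The same holds for a deterministic cover algorithm that returns at most $C\ln(1/\eta)\,\mathrm{OPT}$ elements of value at least $(1-\eta)L$.*

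*Proof.* For the first claim, let $\alpha$ be the larger of the ratio and $\ln L$. If $\alpha>\ln^2L$, we are done. Otherwise Theorem 5.1 applies and gives $\alpha=\Omega(\log^2L/(\log\log L)^3)$. For large $L$ this exceeds $\ln L$, so $\alpha$ is the ratio.

For the second claim, take $L=\lceil1/\eta\rceil-1$, $\alpha=C\ln(1/\eta)$ and $k=3\lceil\ln\ln L\rceil$. Since $(1-\eta)L>L-1$, either kind of algorithm is an $(\alpha,k)$-algorithm. ∎

To prove Theorem 5.1, we run the adversary with $u=n$, so that $T(R)=U(R)$. Condition 1 of Lemma 4.1 then holds by Lemma 3.2(3). It remains to find a small hidden set.

### 5.1 Extracting a Dense Core

The first lemma gives one set $W$ that absorbs all dense parts of a family of queries. Outside $W$, conditioning $R$ to miss a set $Z$ can make only a few elements likely to lie in $U(R)$.

**Lemma 5.3.** *For every family $\mathcal Q$ and every $D>0$, there is a set $W$ with $|W|\le D|\mathcal Q|$ and the following property. For every $Z\subseteq N$, there is a set $A(Z)\supseteq Z$ with $|A(Z)|\le2|Z|$ such that every $P\in\mathcal Q$ not contained in $W\cup A(Z)$ satisfies $|P\setminus Z|>D/2$.*

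*Proof.* Choose $W$ to maximize
$$
D\cdot|\{P\in\mathcal Q:P\subseteq W\}|-|W|.
$$
The empty set gives a nonnegative value, so $|W|\le D|\mathcal Q|$.

Given $Z$, let $\mathcal N$ consist of the sets $P\in\mathcal Q$ with $P\not\subseteq W$ and $|P\setminus Z|\le D/2$. Let $A(Z)$ be the union of $Z$ and all members of $\mathcal N$. The stated property of the sets $P$ then holds by definition.

Replacing $W$ by $W\cup A(Z)$ gains at least $D|\mathcal N|$ and loses at most $|A(Z)|$. Maximality therefore gives $D|\mathcal N|\le|A(Z)|$. Hence
$$
|A(Z)|\le|Z|+\frac D2|\mathcal N|\le|Z|+\frac12|A(Z)|,
$$
which gives $|A(Z)|\le2|Z|$. ∎

### 5.2 Controlling the Bias of a Query

In the expectation defining $h(S)$, the factor $2^{-|S\setminus U(R)|}$ favors outcomes in which $U(R)$ is large, and it can vary exponentially in $|S|$. We show that, for decreasing events, this bias is no worse than conditioning $R$ to miss a small random set.

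**Lemma 5.4.** *Let $h$ be the decoy layer of $\mathcal Q$ with cap $n$. Suppose that $S$ and all members of $\mathcal Q$ have size at most $M$, where $M\ge1$. There is a probability distribution $\nu$ on sets $Z\supseteq S$ with $|Z|\le2M^2$ such that, for every decreasing family $\mathcal F$,*
$$
\mathbb E_R\Big[\mathbf 1[S\cap R=\emptyset]\,2^{-|S\setminus U(R)|}\,\mathbf 1[R\in\mathcal F]\Big]\le h(S)\cdot\mathbb E_{Z\sim\nu}\big[\Pr(R\in\mathcal F\mid R\cap Z=\emptyset)\big].
$$

*Proof.* For $Y\subseteq S$, let $E_Y$ be the event that $S\cap R=\emptyset$ and $Y\subseteq U(R)$. The fraction of subsets of $S$ that lie in $U(R)$ is $2^{-|S\setminus U(R)|}$. Hence the left side equals $2^{-|S|}\sum_Y\Pr(E_Y,\ R\in\mathcal F)$, and $h(S)=2^{-|S|}\sum_Y\Pr(E_Y)$.

Fix $Y$. List as $Z_{Y,1},Z_{Y,2},\dots$ all sets of the form $S\cup\bigcup_{y\in Y}P_y$, where $y\in P_y\in\mathcal Q$ for each $y\in Y$. Each listed set has size at most $M+M^2\le2M^2$. The event $E_Y$ occurs exactly when $R$ misses some listed set. Partition it into events $E_{Y,i}$ according to the first set $Z_{Y,i}$ that is missed.

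Conditioned on $R\cap Z_{Y,i}=\emptyset$, the remaining elements still enter $R$ independently. The event that $R$ meets all earlier sets in the list is increasing. Harris's inequality therefore gives
$$
\Pr(E_{Y,i},\ R\in\mathcal F)\le\Pr(E_{Y,i})\cdot\Pr(R\in\mathcal F\mid R\cap Z_{Y,i}=\emptyset).
$$
Let $\nu$ choose the pair $(Y,i)$ with probability $2^{-|S|}\Pr(E_{Y,i})/h(S)$ and return $Z_{Y,i}$. Summing the last inequality over all pairs proves the lemma. ∎

### 5.3 Choosing the Hidden Set

*Proof of Theorem 5.1.* We use the parameters (2) and the cap $u=n$. Since $\alpha\ge\ell$ is sufficiently large and $t\le\lceil\ln\ell\rceil$,
$$
k\le\alpha^{1/4},\qquad M\le\alpha^{3/2}/4,\qquad1/\delta\le16M^2\le\alpha^3,\qquad r\le\ell/4\le\alpha. \tag{3}
$$
From $L\ge\alpha^{12}$ we get $r\ge\lfloor\ell/(12\ln\alpha)\rfloor\ge1$, and hence $r\ge\ell/(24\ln\alpha)$. Set
$$
D=\frac{12\ln\alpha}{p},\qquad\beta=\frac{\ell^{-1/t}}8,\qquad q=\left\lfloor\frac{\beta n}{D}\right\rfloor.
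$$
Since $n\ge\alpha^{12}$ and $1/p\le M$, we have $1\le q\le n$.

Fix a run of the adversary. For each $j\le r$, apply Lemma 5.3 to $\mathcal Q_j$. This gives a core $W_j$ with $|W_j|\le\beta n$ and a map $A_j$. For each layer $j$ and each recorded $Q$, let $\nu_{j,Q}$ be the distribution from Lemma 5.4. Let $\deg(x)$ be the number of recorded sets that contain $x$. All these objects are determined by the run.

Now choose $O$ uniformly among the sets of size $k$. We claim that each of the following statements fails with probability at most $1/4$.

- **(a)** $|O\cap W_j|<t$ for every $j\le r$.
- **(b)** $\sum_{x\in O}\deg(x)\le4krM$.
- **(c)** $\Pr_{Z\sim\nu_{j,Q}}(|O\cap A_j(Z)|\ge t)\le\delta/2$ for every $j\le r$ and every recorded $Q$.

By (1), statement (a) fails with probability at most $r(8\beta)^t=r/\ell\le1/4$. The sum in (b) has expectation at most $k\cdot rqM/n\le krM$, so Markov's inequality gives the claim for (b).

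For (c), every $Z$ in the support of $\nu_{j,Q}$ satisfies $|A_j(Z)|\le4M^2\le\alpha^3/4$. By (1), and since $t\ge4$ and $\alpha^3\le n^{1/4}$,
$$
\Pr_O(|O\cap A_j(Z)|\ge t)\le(2\alpha^3/n)^t\le16n^{-3}.
$$
Average over $Z$ and apply Markov's inequality. A given pair $(j,Q)$ then violates (c) with probability at most $32\alpha^3n^{-3}$. There are at most $r^2q\le\alpha^2n$ pairs, so (c) fails with probability at most $32\alpha^5n^{-2}\le1/4$.

Fix a set $O$ that satisfies all three statements. We show that it is hidden. Fix $j$ and a recorded $Q$, and write $U$ for the union map of $\mathcal Q_j$. Call $Z$ *safe* if $|O\cap A_j(Z)|<t$.

By (c), some $Z$ in the support of $\nu_{j,Q}$ is safe. Since $Q\subseteq Z\subseteq A_j(Z)$, it follows that $|Q\cap O|<t$. The last indicator in the definition of $h_j^O(Q)$ is thus always $1$, and
$$
h_j(Q)-h_j^O(Q)=\mathbb E_R\Big[\mathbf 1[Q\cap R=\emptyset]\,2^{-|Q\setminus U(R)|}\,\mathbf 1[R\in\mathcal F]\Big], \tag{4}
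$$
where $\mathcal F=\{R:|O\setminus U(R)|<t\}$. Shrinking $R$ can only enlarge $U(R)$, so $\mathcal F$ is decreasing.

Let $Z$ be safe. By (a), the set $O'=O\setminus(W_j\cup A_j(Z))$ has more than $t$ elements. If $R\in\mathcal F$, then $U(R)$ meets $O'$, so $R$ misses some $P\in\mathcal Q_j$ that meets $O'$. By (b), there are at most $4krM$ such sets $P$. By Lemma 5.3, each has more than $D/2$ elements outside $Z$. Using (3), we obtain
$$
\Pr(R\in\mathcal F\mid R\cap Z=\emptyset)\le4krM\,\lambda^{D/2}\le\alpha^{11/4}\cdot\alpha^{-6}\le\delta/2.
$$
By (c), the unsafe sets have total mass at most $\delta/2$ under $\nu_{j,Q}$. Lemma 5.4 therefore bounds the right side of (4) by $\delta h_j(Q)$. Hence $O$ is hidden.

Both conditions of Lemma 4.1 hold. Every $(\alpha,3t)$-algorithm must therefore make at least
$$
rq\ge\frac{\ell}{24\ln\alpha}\cdot\frac{\beta n}{2D}=\Omega\!\left(\frac{n\,\ell^{2-1/t}}{t\,\alpha\ln^2\alpha}\right)
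$$
queries on some instance with $\mathrm{OPT}\le3t$. For $t=\lceil\ln\ell\rceil$ we have $\ell^{-1/t}\ge1/e$, which gives the second statement. ∎

## 6 Upper Bounds and the Role of Randomness

We finish with two simple algorithms that show how much room the lower bounds leave. Their analyses are in Appendix B. The first is threshold greedy [BV14], applied to blocks of elements.

**Theorem 6.1.** *For $0<\varepsilon\le1$ and $(1+\varepsilon)(1+\ln L)\le\alpha\le n$, there is a deterministic $\alpha$-approximation algorithm for submodular cover that makes $O(n\log^2L/(\varepsilon\alpha))$ queries.*

For fixed $\varepsilon$, Theorems 5.1 and 6.1 differ by a factor of $O(\log^2\alpha\,\log\log L)$ on their common range. We do not know whether this factor can be removed from the lower bound.

The second algorithm tests random groups of several sizes and keeps any group whose gain is large for its size.

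---

**Algorithm 2** Group-Sampling-Cover

**Input:** an evaluation oracle for $f$, the target $L$

1. Set $S\leftarrow\emptyset$.
2. **For** stages $s=1,2,\dots$, repeat the following trial $16n(s+1)$ times:
   - Choose $i$ uniformly from $\{0,\dots,s\}$.
   - Let $X$ be the set obtained from $2^i$ independent uniform draws from $N$.
   - If $\Delta(X,S)\ge2^{i-s}(L-f(S))$, set $S\leftarrow S\cup X$.
   - If $f(S)=L$, **return** $S$.

---

**Theorem 6.2.** *Group-Sampling-Cover returns a cover $S$ with $\mathbb E[|S|]\le8(1+\ln L)\,\mathrm{OPT}$ and makes $O(n\log^2(2\,\mathrm{OPT}))$ queries in expectation.*

To compare the two models, let $\alpha=8(1+\ln L)$. First take $\ln L=\Theta(n/\log n)$ with a sufficiently small constant. By Theorem 4.2, deterministic algorithms need $\Omega(n^2/\log^3n)$ queries, while Group-Sampling-Cover makes $O(n\log^2n)$ in expectation.

Next take $L=n^{\Theta(1)}$ with the promise $\mathrm{OPT}\le12$. By Theorem 5.1, deterministic algorithms need $\Omega(n(\log n)^{3/4}/(\log\log n)^2)$ queries, while Group-Sampling-Cover makes $O(n)$ in expectation.

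## A Missing Analysis from Section 2

### A.1 Proof of Lemma 2.1

For Part 1, the drop is zero if $x\notin A$. If $x\in A$, it is $\varphi(z)-\varphi(z+1)$ with $z=|S\cap A|$, which is nonnegative and nonincreasing in $z$.

For Part 2, the claim about linear combinations is immediate. For products,
$$
\partial_x(g_1g_2)(S)=\partial_xg_1(S)\cdot g_2(S)+g_1(S+x)\cdot\partial_xg_2(S),
$$
and all four factors are nonnegative and nonincreasing in $S$.

For Part 3, let $G=\max\{g-B,0\}$. Then $\partial_xG(S)=\min\{\partial_xg(S),G(S)\}$, a minimum of two nonnegative nonincreasing functions.

For Part 4, let $\lambda=1-p$ and let $x,y\notin S$ be distinct. Since $\Gamma$ is nonincreasing, $\partial_xg(S)\ge p\,g(S)$. Expanding both sides verifies the identity
$$
\partial_xg(S)-\partial_xg(S+y)=\lambda^{|S|}\Big(p^2\Gamma(S)+p\lambda\,\partial_x\Gamma(S)+p\lambda\,\partial_y\Gamma(S)+\lambda^2\big(\partial_x\Gamma(S)-\partial_x\Gamma(S+y)\big)\Big).
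$$
Every term on the right is nonnegative, so the left side is at least $p^2g(S)$.

On each of the sets $S$, $S+x$, $S+y$ and $S+x+y$, the functions $\hat g$ and $g$ differ by at most $(p^2/4)g(S)$. Hence $\partial_x\hat g(S)\ge(p-p^2/2)g(S)\ge0$ and $\partial_x\hat g(S)\ge\partial_x\hat g(S+y)$. Finally, $\hat g\ge(1-p^2/4)g\ge0$. ∎

## B Missing Analysis from Section 6

Both proofs follow the integer gap $d=L-f(S)$. A step that lowers it from $d$ to $d'$ satisfies $(d-d')/d\le\sum_{v=d'+1}^{d}1/v$. Summing over all steps gives
$$
\sum_{\text{steps}}\frac{d-d'}{d}\le1+\ln L. \tag{5}
$$

### B.1 Proof of Theorem 6.1

Let $b=\lfloor\alpha/((1+\varepsilon)(1+\ln L))\rfloor$. Partition $N$ into $\lceil n/b\rceil=O(n\log L/\alpha)$ blocks of size at most $b$. Use the thresholds $\tau=L,\ L/(1+\varepsilon),\dots$, ending with the first one that is at most $1$. For each threshold, scan the blocks and add every block whose current marginal gain is at least $\tau$. There are $O(\log L/\varepsilon)$ scans, which gives the query bound.

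After the last scan, every block has gain less than $1$, and hence gain $0$. By submodularity, the result is a cover.

During the scan for $\tau$, every block has gain at most $(1+\varepsilon)\tau$. This is trivial in the first scan and follows from the preceding scan afterwards. An optimal cover lies in at most $\mathrm{OPT}$ blocks, so $d\le(1+\varepsilon)\tau\,\mathrm{OPT}$. Each accepted block therefore has $(d-d')/d\ge1/((1+\varepsilon)\mathrm{OPT})$. By (5), at most $(1+\varepsilon)(1+\ln L)\,\mathrm{OPT}$ blocks are accepted. Together they contain at most $\alpha\,\mathrm{OPT}$ elements. ∎

### B.2 Proof of Theorem 6.2

Let $S^*$ be an optimal cover. Consider a trial in a stage $s$ with $2^s\ge2\,\mathrm{OPT}$, and let $d>0$ be the current gap. For $x\in S^*$, put $z_x=2^s\Delta(x,S)/d\in[0,2^s]$. Submodularity gives $\sum_xz_x\ge2^s$. The terms below $1$ contribute at most $\mathrm{OPT}\le2^{s-1}$. Writing $O_i=\{x\in S^*:z_x\ge2^i\}$, we obtain
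$$
\sum_{i=0}^s2^i|O_i|\ge\frac12\sum_{x:\,z_x\ge1}z_x\ge2^{s-2}\ge\frac{\mathrm{OPT}}2.
$$

If the trial chooses $i$ and $X$ meets $O_i$, then $X$ is accepted and $S$ gains a new element of $S^*$. Conditioned on the past, this happens with probability at least
$$
\frac1{s+1}\sum_{i=0}^s\frac12\min\left\{1,\frac{2^i|O_i|}{n}\right\}\ge\frac{\mathrm{OPT}}{4n(s+1)}.
$$
After at most $\mathrm{OPT}$ such gains, $S$ is a cover. If the stage ran without a limit, it would thus finish within $4n(s+1)$ trials in expectation. By Markov's inequality, the actual stage finishes with probability at least $3/4$, whatever set it starts from.

Let $s_0=\lceil\log_2(2\,\mathrm{OPT})\rceil$ and let $\sigma$ be the final stage. Then $\Pr(\sigma\ge s_0+m)\le4^{-m}$ for all integers $m\ge0$. It follows that $\mathbb E[2^\sigma]\le2^{s_0+1}\le8\,\mathrm{OPT}$ and $\mathbb E[\sigma^2]=O(s_0^2)$. Each trial makes one query, so the expected number of queries is $O(ns_0^2)$.

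Finally, every accepted group has $|X|\le2^i\le2^\sigma(d-d')/d$. By (5), $|S|\le2^\sigma(1+\ln L)$. Taking expectations completes the proof. ∎
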